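# A TRADE-OFF BETWEEN THE TWO CONDITIONS OF STRONG POLYNOMIALITY

Claude

*Autonomous unpublished manuscript*

A strongly polynomial algorithm has to use few arithmetic operations and short numbers. We show that these requirements can conflict. Consider minimum cost circulations with convex cubic costs and $L$-bit integer data. On a sequence of networks with $|E|=L^{o(1)}$ edges, approximating the optimal flow within one unit takes at least $L/|E|^2$ steps, if the steps are the four arithmetic operations and comparisons and all numbers have polynomial size. We also give a set of integer vectors that can be recognized by polynomially many such steps, and in polynomial time, but not in strongly polynomial time.

## 1. Introduction

The scaling method of Edmonds and Karp [6] finds a minimum cost circulation in a digraph $D=(V,E)$ with $L$-bit integer data by $|E|^{O(1)}L$ arithmetic operations. Tardos [14] removed the factor $L$. Her algorithm is *strongly polynomial*, which means two things:

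— the number of steps (additions, subtractions, multiplications, divisions and comparisons) is bounded by a polynomial in the number of input numbers, and

— every number computed has size polynomial in the binary length of the input.

She points out that the first condition does not protect an algorithm against the growth of its numbers. The usual remedy is rounding, which is not a step of the model. In [14] rounding is simulated by one comparison per bit, and this is affordable because few bits are needed. Later algorithms have had to control their numbers by devices made for the problem at hand (Dadush and Ramachandran [5]; Dadush, Koh, Natura, Olver and Végh [4]). This suggests a question.

*Suppose that one algorithm solves a problem by polynomially many arithmetic operations, and another solves it in polynomial time. Is there always a strongly polynomial algorithm?*

The standard examples that distinguish the two models, repeated squaring and the greatest common divisor (see [7]), satisfy only one hypothesis each. Here we show that the answer is no. The obstruction already appears in a circulation problem.

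In the *cubic circulation problem* every edge $e$ has integer capacities $f(e)\le g(e)$ and a cost $c_e$. The cost is a polynomial of degree at most three with integer coefficients, strictly convex on $[f(e),g(e)]$. One has to find a rational vector that differs by at most 1, on each edge, from the feasible circulation of minimum total cost.

Scaling solves this problem by $|E|^{O(1)}L$ steps on numbers of polynomial size (Minoux [11]; Hochbaum and Shanthikumar [9]). For quadratic costs Végh [16] removed the factor $L$. For cubic costs Hochbaum [8], using a theorem of Renegar [12], showed that some dependence on $L$ must remain; her bound is of order $\log L$. We prove that the second condition makes the dependence exponentially larger.

**Theorem 1.1.** *There is a sequence of series-parallel digraphs $D=(V,E)$ and integers $L$, with $|E|\to\infty$ and $|E|=L^{o(1)}$, having the following property. Suppose that an algorithm solves the cubic circulation problem on $D$ for all data of at most $L$ bits, using the four arithmetic operations and comparisons. Then on some such data it makes at least $L/|E|^2$ steps or computes a number of size at least $L^{\log\log L}$.*

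Hence, for numbers of polynomial size, the bound $|E|^{O(1)}L$ of the scaling algorithms cannot be improved to $|E|^{O(1)}L^{1-\varepsilon}$ for any $\varepsilon>0$. The proof compares two kinds of instances which can be told apart in $|E|^{O(1)}$ steps when long numbers are allowed. This leads to the answer to our question.

**Theorem 1.2.** *There is a set $\Lambda$ of integer vectors such that membership of an integer vector in $\Lambda$*

(a) *can be decided by a number of arithmetic operations and comparisons polynomial in the number of coordinates,*

(b) *can be decided in polynomial time by a deterministic Turing machine,*

(c) *cannot be decided by a strongly polynomial algorithm.*

Neither theorem uses a complexity assumption. Both concern the model of [14], in which taking the integer part is not a single step. They follow from a trade-off between steps and size for a nested sum of square roots. Its upper half is proved in Section 3 and its lower half in Section 4.

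## 2. Preliminaries

Logarithms have base 2. The *size* of a fraction $a/b$ in lowest terms is $\log\max(|a|,|b|)$.

For a fixed number of inputs we regard an algorithm as a tree. An inner vertex does one of three things. It introduces a rational constant, or applies an arithmetic operation to two numbers already present, or branches three ways on the sign of such a number. Division by zero must not occur. A comparison is then a subtraction followed by a branching, which affects steps and sizes only by constant factors. In the lower bounds the tree may depend arbitrarily on all parameters, including $L$.

A tree of depth $T$ has at most $3^{T+1}/2$ vertices. The number computed or tested at a vertex is a rational function $P/Q$ of the input, which we write in lowest terms. The degrees of $P$ and $Q$ are at most $2^T$, and $Q$ is nonzero at every input that reaches the vertex.

Let $h\ge1$, $k\ge2$ and $p$ be integers. Put
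$$n=(k+1)^h,\qquad \lambda=2^p,\qquad \delta=1/\lambda,$$
and assume $\lambda\ge16k$. Consider the words $v$ of length $|v|\le h$ over $\{0,1,\dots,k\}$. They form a tree, with the empty word $\emptyset$ as root, in which $v$ is the parent of $v0,\dots,vk$. The $n$ words of length $h$ are the *leaves*. A word is *radical* if it ends in a nonzero letter. There are $n-1$ radical words.

For a vector $x\in\mathbf R^n$ indexed by the leaves define
$$F_v=x_v\quad(|v|=h),\qquad F_v=\lambda\Big(F_{v0}+\sum_{i=1}^k\sqrt{F_{vi}}\Big)\quad(|v|<h),$$
and let $F=F_\emptyset$. Call $x$ *admissible* if $1\le F_u\le16$ for all radical $u$ and $|F|\le1$. Induction from the root shows that then $|F_v|\le16k\le\lambda$ for every $v$.

The admissible vectors have a polynomial parametrization. Given a number $w$ and numbers $t_u$ for the radical words, put
$$z_\emptyset=w,\qquad z_{vi}=t_{vi}^2\quad(1\le i\le k),\qquad z_{v0}=\delta z_v-\sum_{i=1}^k t_{vi},$$
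and let $\Phi(w,t)$ be the vector of the values at the leaves. Then $\Phi$ maps $[-1,1]\times[1,4]^{n-1}$ bijectively onto the admissible set. The inverse is given by $w=F$ and $t_u=\sqrt{F_u}$.

An *instance* is an integer vector $X$ such that $x=\delta^{4h}X$ is admissible. Its coordinates have size at most $(4h+1)p$. An algorithm *separates with $T$ steps and size $S$* if

— on every instance it makes at most $T$ steps and meets only numbers of size at most $S$, the input included, and

— it answers 0 when $F(x)=0$ and 1 when $F(x)=1$.

We first show that $F$ can be read off from a circulation.

**Lemma 2.1.** *There are a series-parallel digraph with $n\le|E|\le3n$, an edge $e_\emptyset$, and for every instance $X$ a cubic circulation problem on this digraph, such that:*

i) *the data are integers of $O(h^2p)$ bits, and each is either a constant or a constant multiple of a coordinate of $X$;*

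ii) *the optimal flow on $e_\emptyset$ is $0$ if $F(x)=0$, and is at least $3$ if $F(x)=1$.*

**Proof.** The nodes are the words of length less than $h$ and a further node $o$. We identify all leaves with $o$, and we regard $o$ as the parent of the root. Every word $u$ gives an edge $e_u$ from $u$ to its parent. Every word $u$ that is not a leaf also gives an edge $e'_u$ from $u$ to $o$. Deleting $o$ leaves a tree, so the graph is series-parallel.

Let $M=\lambda^{2h+4}$. With $j=|u|$, the data are as follows.

| edge | lower capacity | upper capacity | cost of flow $\xi$ |
|---|---|---|---|
| $e_u$, $u$ radical | $M^{j+1}$ | $4M^{j+1}$ | $\xi^3/(3M^{j+2})$ |
| $e_u$, $u$ ending in 0 | $-\lambda M^{j+1}$ | $\lambda M^{j+1}$ | $\xi^2/(2M)$ |
| $e_\emptyset$ | $0$ | $M$ | $\xi^2/(2M)+\xi/2$ |
| $e'_u$ | $-\lambda^2M^{j+2}$ | $\lambda^2M^{j+2}$ | $\lambda\xi^2/(2M^2)$ |

If $u$ is a leaf, subtract $M^hx_u\xi$ from the cost of $e_u$. Multiplying all costs by $6M^{h+2}$ gives i) and does not change the optimum. We calculate with the costs before this multiplication.

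Write the flow on $e_u$ as $M^{|u|+1}t_u$ and the flow on $e'_u$ as $\delta M^{|u|+2}z_u$. Conservation at a node $v\neq o$ reads
$$z_v=\lambda\Big(\sum_{i=0}^k t_{vi}-t_v/M\Big).\tag{1}$$
If the edges $e_u$ respect their capacities, then (1) gives $|z_v|<\lambda^3$. So feasible circulations exist, and no edge $e'_v$ is ever at a capacity.

At the optimum there is a potential $\pi$, with $\pi(o)=0$, such that the flow on each edge $e=uv$ minimizes $c_e(\xi)-(\pi(u)-\pi(v))\xi$ between the capacities. The edges $e'_v$ give $\pi(v)=M^{|v|}z_v$. Put $z_u=x_u$ for the leaves. For $u\ne\emptyset$ with parent $v$, the edge $e_u$ gives
$$t_u=\gamma_u(z_u-z_v/M).\tag{2}$$
Here $\gamma_u(s)$ is the square root of the point of $[1,16]$ nearest to $s$ if $u$ is radical, and is the point of $[-\lambda,\lambda]$ nearest to $s$ otherwise. Finally, $t_\emptyset$ is the point of $[0,1]$ nearest to $z_\emptyset-1/2$.

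The functions $\gamma_u$ are 1-Lipschitz. Since $x$ is admissible, $F_v=\lambda\sum_{i=0}^k\gamma_{vi}(F_{vi})$. Let $\varepsilon_j$ be the maximum of $|z_v-F_v|$ over the words of length $j$. Then $\varepsilon_h=0$, and (1) and (2) give $\varepsilon_j\le\lambda(k+2)(\varepsilon_{j+1}+\lambda^3/M)$. Hence
$$\varepsilon_j+\lambda^3/M\le\lambda^2(\varepsilon_{j+1}+\lambda^3/M),$$
and $\varepsilon_0\le\lambda^{2h+3}/M=\delta<1/4$. Thus $t_\emptyset=0$ if $F=0$, and $t_\emptyset\ge1/4$ if $F=1$. ∎

Next we turn a bound on sizes into a bound on degrees. We use the following theorem of Castryck, Cluckers, Dittmann and Nguyen [2, Theorem 2]. *There is an absolute constant $c_0$ such that an integral projective plane curve of degree $d$ over $\mathbf Q$ has at most $c_0d^4H^{2/d}$ rational points of height at most $H$, for every $H\ge1$.* The height of a point is the largest absolute value of its coprime integer coordinates. It is essential that the bound does not involve the coefficients of the curve.

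**Lemma 2.2.** *There is an absolute constant $c_1$ with the following property. Let $P,Q\in\mathbf Q[X_1,\dots,X_n]$ be coprime and of degree at most $2^T$, and let $N\ge c_116^T$. Suppose that $P/Q$ is defined and has size at most $S$ at all points of a product of $n$ sets of $N$ consecutive integers. Then $P$ and $Q$ have degree at most $n(S+\log N)$.*

**Proof.** Let $\Delta$ be the larger of the degrees of $P$ and $Q$ in a variable $X_i$. It suffices to rule out $\Delta>S+\log N$, so suppose that this inequality holds.

Multiply the resultant of $P$ and $Q$ with respect to $X_i$ by their leading coefficients. The product is a nonzero polynomial in the other variables, of degree at most $4^{T+1}<N$. Hence the given product set contains a line in direction $i$ on which $P$ and $Q$ restrict to coprime polynomials $P_0(s),Q_0(s)$ of maximum degree $\Delta$. We number its points by $s=1,\dots,N$.

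The curve $yQ_0(s)=P_0(s)$ is irreducible of degree $\Delta$ or $\Delta+1$. It has $N$ rational points of height at most $N2^S<2^\Delta$. Therefore $N\le4c_0(\Delta+1)^4\le64c_016^T$, which is false if $c_1$ is large enough. ∎

## 3. The algorithm

A square root can be approximated in two ways. Bisection gains one bit per comparison, and its result is a short number. Newton's method doubles the number of correct bits in each iteration, but its result inherits the size of the radicand, multiplied by a growing factor. We use $b\ge1$ bits of bisection followed by $r\ge0$ Newton iterations.

**The iterative step**

**Input** *A word $v$ that is not a leaf, and approximations $z_{v0},\dots,z_{vk}$ of $F_{v0},\dots,F_{vk}$.*

**Output** *An approximation $z_v$ of $F_v$.*

0. *For $i=1,\dots,k$ let $s_i$ be the point of $[1,16]$ nearest to $z_{vi}$.*

1. *Find by bisection the least positive multiple $y_i$ of $2^{-b}$ with $y_i^2\ge s_i$.*

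2. *Replace $y_i$ by $(y_i+s_i/y_i)/2$, and do this $r$ times.*

3. *Put $z_v=\lambda(z_{v0}+y_1+\dots+y_k)$.*

**End**

The algorithm starts with $z_v=x_v$ at the leaves and works towards the root.

**Theorem 3.1.** *If $1\le F_u\le16$ for all radical proper descendants $u$ of $v$, then $|z_v-F_v|\le\lambda^{2h}2^{-b2^r}$.*

**Proof.** A Newton iteration preserves $y_i\ge\sqrt{s_i}\ge1$ and replaces the error $\epsilon$ by $\epsilon^2/(2y_i)$. So after step 2 the error is at most $\beta=2^{-b2^r}$. If the children of $v$ have errors at most $\varepsilon$, then
$$|z_v-F_v|+\beta\le\lambda(k+1)(\varepsilon+\beta)\le\lambda^2(\varepsilon+\beta).$$
The claim follows by induction. ∎

**Theorem 3.2.** *For every integer $b$ with $1\le b\le3hp$ there is an algorithm that separates with $O(n(b+\log hp))$ steps and size $O\big(hp\,(30khp/b)^h\big)$. For $b=3hp$ the size is $O(hp)$.*

**Proof.** Take the least $r$ with $b2^r\ge3hp$, so that $2^r\le6hp/b$. By Theorem 3.1 the error at the root is at most $\delta^h$, and it suffices to compare $z_\emptyset$ with $1/2$. The number of steps is as stated.

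The leaves have size at most $8hp$. Let $\sigma\ge8hp$ bound the sizes at the children of $v$. A Newton iteration changes a size $\ell$ into at most $2\ell+\sigma+1$. Thus $y_i$ ends with size at most $2^r(b+3+\sigma)\le2^{r+1}\sigma$, and $z_v$ has size at most $5k2^r\sigma$. Auxiliary numbers are longer by at most a constant factor. Applying this on $h$ levels gives the first bound.

If $b=3hp$, then $r=0$, and all numbers are multiples of $\delta^{6h}$ of absolute value at most $\lambda^{4h+1}$. ∎

## 4. Complexity

First we recall the earlier methods. The bounds of Renegar [12] and Hochbaum [8] for algebraic computation do not restrict the size of the numbers. By Theorem 3.2 with $b=1$, such a bound for separation cannot exceed $O(n\log hp)$. In Koiran's weak model [10] the degrees of the computed functions are restricted by definition, and Cucker, Shub and Smale [3] obtained lower bounds there from the degree of a hypersurface that has to be recognized exactly. In our problem any hypersurface passing between $F=0$ and $F=1$ would do, so we must bound the degrees of all of them.

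The argument runs roughly as follows. The admissible set is reached by $h$ successive magnifications by the factor $\lambda$. We choose the centre of each magnification at random. A polynomial of low degree is unlikely to be very small at the centre, and therefore its effective degree drops by a large factor. After $h$ magnifications it is almost constant. We measure effective degree by the growth of a norm, as in the theory of Bernstein classes (Roytwarf and Yomdin [13]).

For a real polynomial $Q=\sum_\alpha q_\alpha\zeta^\alpha$ let
$$\|Q\|_\rho=\sum_\alpha|q_\alpha|\rho^{|\alpha|},\qquad\|Q\|=\|Q\|_1 .$$
These norms are submultiplicative. Fix $0<\eta<1$ and put
$$B=2^{17kn}/\eta^2,\qquad R=B^3,\qquad K=p/\log R,$$
so that $\lambda=R^K$. We say that a nonzero $Q$ has *order at most $d$* if $\|Q\|_R\le R^d\|Q\|$. A nonzero polynomial of degree at most $d$ has order at most $d$.

For $0\le j\le h$, the *variables of stage $j$* are $z_v$ for $|v|=j$ and $y_u$ for radical $u$ with $|u|>j$. There are $n$ of them at each stage. Those of stage $h$ are the coordinates of $x$.

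To pass from stage $j$ to stage $j-1$, choose numbers $a_u=a_u^{(j)}$ for all radical $u$ with $|u|\ge j$, independently and uniformly in $[2,3]$. Then substitute
$$
\begin{aligned}
z_{vi}&\leftarrow(a_{vi}+\delta y_{vi})^2 &&(|v|=j-1,\ 1\le i\le k),\\
z_{v0}&\leftarrow\delta z_v-\textstyle\sum_{i=1}^k(a_{vi}+\delta y_{vi})&&(|v|=j-1),\\
y_u&\leftarrow a_u+\delta y_u&&(|u|>j).
\end{aligned}\tag{3}
$$
The *centre* $q(a)$ is the value of the right-hand sides when all variables of stage $j-1$ are zero.

We need the inequality of Brudnyi and Ganzburg [1]. *If $W\subset\mathbf R^N$ is a convex body, $Y\subset W$ has positive volume, and $G$ is a real polynomial of degree at most $m$, then*
$$\max_W|G|\le(4N\operatorname{vol}W/\operatorname{vol}Y)^m\sup_Y|G|.$$

**Lemma 4.1.** *Let $Q$ be a polynomial of degree at most $m$ in the variables of stage $j\ge1$, where $m$ is an integer with $1\le m<2^k$. Then $|Q(q(a))|\ge B^{-m}\|Q\|$ with probability at least $1-\eta$.*

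**Proof.** The polynomial $G(a)=Q(q(a))$ has degree at most $2m$ in $N\le n$ variables. Let $\mu$ be the maximum of $|G|$ on $[-3,3]^N$. Since $4n6^n\le2^{5n}$, the inequality above shows that
$$|G(a)|\ge(\eta/2^{5n})^{2m}\mu$$
with probability at least $1-\eta$. It remains to prove $\|Q\|\le2^{7kmn}\mu$.

Consider a polynomial in one variable, of degree at most $m$, with coefficients in a normed space. Take $m+1$ points of $[-1,1]$ at mutual distances at least $32^{-k}$. By Lagrange interpolation, the sum of the norms of the coefficients is at most $(m+1)(2\cdot32^k)^m\le2^{7km}$ times the largest norm of a value at these points.

Fix values $y_u\in[0,1]$ and, for $i\geq 1$, values $z_{vi}\in[16^{-i},4\cdot16^{-i}]$. The latter are attained by $q(a)$ for both choices $a_{vi}=\pm\sqrt{z_{vi}}$. For each $v$, the choices of signs give $2^k$ values of $z_{v0}$ in $[-1,1]$. If two choices first differ at $i$, their values differ by at least
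$$2\Big(4^{-i}-\sum_{l>i}2\cdot4^{-l}\Big)\ge\tfrac23\,4^{-i}\ge32^{-k}.$$
The signs can be chosen independently for different $v$, and $|Q|\le\mu$ at all the resulting points.

As $m+1\le2^k$, we can interpolate successively in the variables $z_{v0}$. We then interpolate in the remaining variables, whose intervals also contain $m+1$ points at the required distances. Each of the $n$ variables contributes a factor $2^{7km}$. ∎

**Lemma 4.2.** *Let $Q$ have order at most $d$ in the variables of stage $j\ge1$, where $1\le d\le2^{k-2}$. Let $Q'$ arise from $Q$ by (3). With probability at least $1-\eta$ we have $Q'(0)\neq0$ and*
$$\|Q'\|_\lambda\le R^{2d}\,|Q'(0)|.\tag{4}$$

**Proof.** Write $Q=Q_1+Q_2$, where $Q_1$ consists of the terms of degree at most $\lfloor2d\rfloor$. Since $4(9k)^2\le B$,
$$\|Q_2\|_{9k}\le(9k/R)^{2d}\|Q\|_R\le\big((9k)^2/R\big)^d\|Q\|\le\tfrac14B^{-2d}\|Q\|.$$
In particular $\|Q_1\|\ge\frac34\|Q\|$. The coordinates of $q(a)$ have absolute value at most $9k$. Applying Lemma 4.1 to $Q_1$, we get with probability at least $1-\eta$
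$$|Q'(0)|=|Q(q(a))|\ge\big(\tfrac34-\tfrac14\big)B^{-2d}\|Q\|\ge R^{-d}\|Q\|.$$

Every variable on the right of (3) carries a factor $\delta$. So each right-hand side has $\|\cdot\|_\lambda$-norm at most $\max(16,4k+1)\le R$. Therefore
$$\|Q'\|_\lambda\le\|Q\|_R\le R^d\|Q\|\le R^{2d}|Q'(0)|.\qquad∎$$

Now perform (3) for $j=h,\dots,1$, with independent choices. The composite substitution is $x=\Phi(z_\emptyset,t)$, where for a radical word $u$ of length $j$
$$t_u=\tau_u+\delta^jy_u,\qquad \tau_u=a_u^{(j)}+\delta a_u^{(j-1)}+\dots+\delta^{j-1}a_u^{(1)}.$$
Note that $2\le\tau_u\le3.2$. Thus the random set
$$U=\{\Phi(w,t):\ |w|\le1,\ |t_u-\tau_u|\le\delta^h\text{ for all radical }u\}$$
consists of admissible vectors. It is connected, and it lies in the image of the cube $[-1,1]^n$ under the composite substitution.

**Lemma 4.3.** *Suppose $K\ge3$. A nonzero polynomial in $x$ of degree at most $\min\{(K/3)^h,2^{k-2}\}$ has no zero in $U$ with probability at least $1-h\eta$.*

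**Proof.** Let $d_j=\min\{(K/3)^j,2^{k-2}\}$. The given polynomial has order at most $d_h$. Suppose that the polynomial at stage $j$ has order at most $d_j$, and that the conclusion of Lemma 4.2 holds with $d=d_j$. By Hölder's inequality and $|Q'(0)|\le\|Q'\|$,
$$\|Q'\|_R\le\|Q'\|^{1-1/K}\,\|Q'\|_\lambda^{1/K}\le R^{2d_j/K}\|Q'\|.$$
So the polynomial at stage $j-1$ has order at most $2d_j/K\le d_{j-1}$.

All $h$ applications of Lemma 4.2 succeed with probability at least $1-h\eta$. For the last one, (4) and $d_1\le K/3$ give
$$\|Q'-Q'(0)\|\le\delta\|Q'\|_\lambda\le R^{-K/3}|Q'(0)|<|Q'(0)|.$$
Hence the final polynomial has no zero in $[-1,1]^n$. ∎

**Theorem 4.4.** *There is an absolute constant $C$ such that if an algorithm separates with $T$ steps and size $S$, and $p\ge C(T+kn)$, then*
$$n(S+p)\ \ge\ \min\left\{\left(\frac{p}{C(T+kn)}\right)^h,\ 2^{k-2}\right\}.$$

**Proof.** Cut the tree at depth $T$ and put $\eta=1/(10h\,3^{T+1})$. Then $\log R=O(T+kn)$. Choose $C$ so large that $3\log R\le C(T+kn)$ and that the hypothesis on $p$ implies $\lambda\ge c_116^T$. In particular $K\ge3$.

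Suppose that the asserted inequality fails. Then Lemma 4.3 applies to polynomials of degree at most $n(S+p)$. The tree has at most $3^{T+1}$ numerators and denominators. So with probability at least $9/10$ the following holds.

(∗) *No nonzero numerator or denominator of degree at most $n(S+p)$ vanishes anywhere on $\lambda^{4h}U$.*

Fix such a set $U$. Let $t^\circ$ be obtained by rounding each $\tau_u$ to a nearest multiple of $\delta^h$. The points $x^0=\Phi(0,t^\circ)$ and $x^1=\Phi(1,t^\circ)$ lie in $U$, and their coordinates are multiples of $\delta^{3h}$. Thus $X^0=\lambda^{4h}x^0$ and $X^1=\lambda^{4h}x^1$ are instances, with $F=0$ and $F=1$ respectively.

Next we find a box in $U$. Let $x$ differ from $x^0$ by at most $\delta^{3h}/2$ in each coordinate. The radicands at $x^0$ exceed 3, the square root is 1-Lipschitz on $[1,\infty)$, and $k+1\le\lambda$. Induction from the leaves therefore gives
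$$|F_v(x)-F_v(x^0)|\le\lambda^{2(h-|v|)}\delta^{3h}/2\le\delta^h/2 .$$
It follows that $x\in U$. Hence $\lambda^{4h}U$ contains a product of $n$ sets of $\lambda$ consecutive integers.

We claim that all integer points of $\lambda^{4h}U$ follow the same path in the tree. Suppose that they all reach a certain inner vertex, with function $P/Q$. All of them are instances, so the values of $P/Q$ have size at most $S$. By Lemma 2.2 with $N=\lambda$, the degrees of $P$ and $Q$ are at most $n(S+p)$. By (∗), either $P=0$ or $P/Q$ has a constant sign on the connected set $\lambda^{4h}U$. In both cases all the points proceed to the same child.

Thus $X^0$ and $X^1$ receive the same answer, a contradiction. ∎

**Remark.** The exponent in Theorem 4.4 is nearly exact. Fix $h$ and $0<\alpha<1$, take $k=\lceil h\log p\rceil+2$, and let $p\to\infty$. By Theorems 3.2 and 4.4, the least size with which one can separate in $p^\alpha$ steps lies between $p^{h(1-\alpha)-o(1)}$ and $p^{h(1-\alpha)+1+o(1)}$.

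**Remark.** The distribution of the pair $X^0,X^1$ does not depend on the tree. Hence Theorem 4.4 also holds for randomized algorithms that always respect the bounds $T$ and $S$ and err with probability at most $1/3$.

From now on we take $h\ge2$ and
$$k=h^3,\qquad p=2^{h^2}.\tag{5}$$
Then $\log n=O(h\log h)$, so $n=p^{o(1)}$.

**Corollary 4.5.** *Assume (5), with $h$ sufficiently large. If an algorithm separates with at most $p/n^{3/2}$ steps and size $S$, then $S\ge p^{3\log h}$.*

**Proof.** For large $h$ we have $p/(C(T+kn))\ge n^{5/4}$ and $2^{k-2}\ge n^{5h/4}$. Theorem 4.4 gives
$$S\ge n^{5h/4-1}-p\ge n^h\ge h^{3h^2}=p^{3\log h}.\qquad∎$$

**Proof of Theorem 1.1.** Take the digraphs of Lemma 2.1 with the parameters (5), for large $h$. Let $L$ be the largest number of bits in their data. Then $p\le L=O(h^2p)$, and so $|E|=L^{o(1)}$.

Suppose that the circulation problem is always solved in fewer than $L/|E|^2$ steps, with numbers of size at most $S$. Given an instance $X$, form the data, solve the problem, and compare the value found on $e_\emptyset$ with $3/2$. This separates with size $O(S+L)$, and the number of steps is $O(h^2p/n^2+n)$, which is at most $p/n^{3/2}$.

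By Corollary 4.5, $S=\Omega(p^{3\log h})$. On the other hand, $L^{\log\log L}=p^{(2+o(1))\log h}$. ∎

The same proof applies to algorithms that only decide whether a given edge carries flow in the optimal circulation.

## 5. Extensions to other problems

First we prove Theorem 1.2. Let $\Lambda$ consist of all instances $X$ with $F(x)=0$, for the parameters (5) and all $h\ge2$. The number of coordinates determines $h$.

**Lemma 5.1.** *If $x$ is rational and admissible and $F(x)$ is rational, then $\sqrt{F_u}$ is rational for every radical $u$.*

**Proof.** List the square roots as $r_1,\dots,r_{n-1}$, descendants before ancestors. Suppose that they are not all rational, and let $j$ be the last index with $r_j\notin\mathbf Q(r_1,\dots,r_{j-1})$. All the roots lie in the real field $\mathbf Q(r_1,\dots,r_j)$. This field has an automorphism $\sigma$ that fixes $r_1,\dots,r_{j-1}$ and sends $r_j$ to $-r_j$.

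We show by induction that $\sigma(r_i)\le r_i$ for all $i$. This is clear for $i\le j$. For $i>j$, the number $r_i^2$ is a rational number plus a nonnegative rational combination of earlier roots. So $\sigma(r_i)^2\le r_i^2$, and the claim follows because $\sigma(r_i)$ is real.

The inequality is strict for $r_j$. By the same argument $\sigma(F_v)<F_v$ for every proper ancestor $v$ of the word belonging to $r_j$. In particular $\sigma(F)<F$, so $F$ is irrational. ∎

**Proof of Theorem 1.2.** (a) We combine Newton's method with a root separation bound, as Tiwari [15] did for sums of square roots. Reject $X$ if some $|x_v|$ exceeds $\lambda$.

Otherwise, whenever $F_v$ is defined, $\lambda^{4h}F_v$ is an algebraic integer of degree at most $2^n$, and all conjugates of $F_v$ have absolute value at most $\lambda^{2h+1}$. Both facts follow by induction from the leaves. For $c\in\{0,1,16\}$, the conjugates of $\lambda^{4h}(F_v-c)$ are therefore bounded by $\lambda^{8h}$. Taking the norm, we see that
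$$F_v=c\qquad\text{or}\qquad|F_v-c|\ge\delta^{8h2^n}.$$
This bound can be computed by $O(n+\log hp)$ operations.

Run the algorithm of Section 3 with $b=1$ and $r=n+\lceil\log hp\rceil+4$. As long as the radicands already passed lie in $[1,16]$, Theorem 3.1 makes the next error smaller than a third of the bound. So we can decide successively whether each radicand lies in $[1,16]$, and finally whether $F=0$. This takes $O(n^2)$ steps.

(b) Reject if $X_u<\lambda^{4h}$ for some radical leaf $u$; this can be seen from the sign and the length of $X_u$. Otherwise the input has at least $4hp$ bits. Evaluate the numbers $F_v$ exactly, from the leaves upwards. Reject as soon as a radicand lies outside $[1,16]$ or is not the square of a rational number. At the root, accept if and only if $F=0$.

This is correct by Lemma 5.1. All numbers are multiples of $\delta^{4h}$, and they are longer than the input numbers by only $O(hp)$ bits. So the running time is polynomial.

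(c) An algorithm that decides membership in $\Lambda$ separates. An instance has binary length $O(nhp)=p^{1+o(1)}$. A strongly polynomial algorithm would thus separate with $p^{o(1)}$ steps and size $p^{O(1)}$, contrary to Corollary 4.5. ∎

Next we show that there is no general substitute for rounding, even in computations without branching or division. In the *bounded evaluation problem* we are given a straight-line program of $\ell$ additions, subtractions and multiplications, together with rational inputs of size at most $L$. It is promised that all values of the program lie in $[-2^L,2^L]$. The last value has to be found with error at most $1/4$. Exact evaluation takes $\ell$ steps, whatever $L$ is. Evaluation with rounding to $O(\ell L)$ bits takes polynomial time.

**Theorem 5.2.** *Let $\varepsilon>0$. No algorithm using the four arithmetic operations and comparisons solves the bounded evaluation problem in $\ell^{O(1)}L^{1-\varepsilon}$ steps with numbers of size $(\ell L)^{O(1)}$.*

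**Proof.** For $1/2\le s\le17$, start from $y=1/5$ and iterate $y\leftarrow y(3-sy^2)/2$. The error $\epsilon=1-y\sqrt s$ starts in $[0,0.9]$ and is replaced by $\epsilon^2(3-\epsilon)/2$. Hence $sy$ is within $\delta^{3h}$ of $\sqrt s$ after $O(\log hp)$ iterations, uniformly in $s$.

Use this in place of steps 0–2 of the iterative step. On admissible vectors the estimate in the proof of Theorem 3.1 keeps all errors at most $\delta^h$, and so it keeps the approximate radicands in $[1/2,17]$. We obtain a program of length $\ell=O(n\log hp)$ that computes $F$ within $\delta^h$. Its inputs are $x$, $\lambda$, $3$, $1/2$ and $1/5$, and it satisfies the promise for every instance with a suitable $L=O(hp)$.

Under (5), an algorithm as in the statement would separate with $p^{1-\varepsilon+o(1)}+O(n)$ steps and size $p^{O(1)}$. This contradicts Corollary 4.5. ∎

The sizes forced in Theorems 1.1 and 1.2 are superpolynomial, but only quasi-polynomial in the length of the input. We do not know whether a problem with properties (a) and (b) can force exponential size on every algorithm that makes polynomially many steps.
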